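# On the Convergence of mSGD for Stochastic Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Jin, Xing and He (2022) asserts that, for a smooth and possibly non-convex loss, momentum-based stochastic gradient descent (mSGD) converges almost surely to a connected set of stationary points. We give a short proof from two inequalities. One expands the loss forward and backward from the current iterate. The other telescopes the cube of the gradient norm. The proof needs no auxiliary iterates, excursion argument or time windows, and it never sums the gradient noise. The printed theorem needs one correction, because its assumptions allow the iterates to escape to infinity. We prove it under exactly those assumptions, with infinity admitted as a limit point. The printed conclusion follows on almost every bounded trajectory, and with probability one under the conditions that the original proof uses tacitly.

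## 1 Introduction

Stochastic gradient descent (SGD) minimizes a loss $g:\mathbb R^N\to\mathbb R$ by following random estimates of its gradient (Robbins and Monro, 1951). Adding the momentum term of Polyak (1964) gives mSGD:

$$
v_n=\alpha v_{n-1}+\epsilon_nG_n,\qquad \theta_{n+1}=\theta_n-v_n. \tag{1}
$$

Here $\alpha\in[0,1)$ is fixed, $\epsilon_n$ is the step size, and $G_n=\nabla g(\theta_n,\xi_n)$ is computed from a random sample $\xi_n$.

Let $J=\{\theta:\nabla g(\theta)=0\}$, and let $d$ denote Euclidean distance. Theorem 1 of Jin, Xing and He (2022), cited below as JXH, states that under Assumptions 1–3 of Section 3, almost surely (a.s.),

$$
d(\theta_n,J^*)\to0\quad\text{for some connected set }J^*\subseteq J. \tag{2}
$$

The set $J^*$ depends on the trajectory.

A proof faces two difficulties. Because of momentum, a step need not point downhill, even on average. Also, descent estimates give $\sum_n\epsilon_n\|\nabla g(\theta_n)\|^2<\infty$, which by itself makes the gradient small only along a subsequence. This paper makes three contributions.

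- We handle momentum by following $g(\theta_n)-\alpha g(\theta_{n-1})$ in place of $g(\theta_n)$. The momentum cancels exactly from the first-order increment of this quantity.
- We pass from a subsequence to the whole sequence through the bound
$$\|\nabla g(\theta_n)\|^3\le 3c\sum_{k\ge n}\|\nabla g(\theta_k)\|^2\|v_k\|,$$
where $c$ is the Lipschitz constant of $\nabla g$. The series converges by the triangle inequality and a first-moment estimate.
- We show that (2) can fail under the printed assumptions, and we prove the corrected theorem without adding any assumption.

Section 2 compares the argument with earlier proofs, Section 3 states the results, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Related work

**Convergence of mSGD:** JXH derive their theorem from seven lemmas, using nested geometrically weighted sums and an analysis of random subsequences. The simplest earlier proof that we know of $\nabla g(\theta_n)\to0$ a.s., under an equivalent noise condition, is by Liu and Yuan (2022). It is the closest work to ours. The two proofs compare as follows.

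| Task | Liu and Yuan (2022) | This paper |
|---|---|---|
| Momentum | Introduce auxiliary iterates $z_n$ and transfer losses and gradients between $z_n$ and $\theta_n$ | Add two Taylor bounds at $\theta_n$ |
| Drift inequality | Holds for sufficiently small steps | Holds at every step |
| Gradient noise | Prove a.s. convergence of the vector series $\sum\epsilon_n(G_n-\nabla g(\theta_n))$ and $\sum\epsilon_n(\nabla g(\theta_n)-\nabla g(z_n))$ | Take the expectation of one non-negative series |
| Whole sequence | Invoke the excursion lemma of Orabona (2020) | Telescope a cube |
| Martingale theory | Robbins–Siegmund theorem and $L^2$ martingale convergence | Convergence of one non-negative supermartingale, not needed for (2) on bounded trajectories |

Qiu, Ma and Milzarek (2024) prove convergence of the losses and gradients under bounded variance, using auxiliary iterates and time windows. Convergence of the gradients is therefore known, and what we offer is the proof.

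**Convergence of SGD:** For $\alpha=0$, gradient convergence without bounded iterates is due to Bertsekas and Tsitsiklis (2000). Orabona (2020) and Li and Milzarek (2022) give later arguments. Both sum the noise and then rule out repeated passages of the gradient norm between two levels. Escape to infinity is a familiar obstruction. For example, Jin, Wang and Wang (2024) exclude asymptotically flat losses in their study of AdaGrad.

**Origins of the ingredients:** Tao (1997) showed that $f\in L^2(0,\infty)$ and $f'\in L^\infty(0,\infty)$ imply $f(t)\to0$. The device of integrating $(f^3)'=3f^2f'$ comes from that setting; see also Farkas and Wegner (2016, Lemma 6). Our Lemma 2 adapts it to a recursion with momentum and unbounded noise. Ghadimi, Feyzmahdavian and Johansson (2015) bound the momentum cross term by a difference of successive losses for deterministic convex problems. The way we sum the drift inequality is standard (Robbins and Siegmund, 1971), and the connectedness argument is classical (Ostrowski, 1966).

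## 3 Main results

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Limit set).** Give $\mathbb R^N\cup\{\infty\}$ the chordal metric $\rho$, obtained by identifying it with the unit sphere through stereographic projection. The *limit set* of a sequence is the set of its subsequential limits in this space.

The space is compact, $\rho$ induces the usual topology on $\mathbb R^N$, and $\rho(x,y)\le2\|x-y\|$ for $x,y\in\mathbb R^N$.

### 3.1 Convergence of mSGD

The assumptions are those of JXH.

**Assumption 1.** The samples $\xi_1,\xi_2,\dots$ are independent, and $\mathbb E\,\nabla g(x,\xi_n)=\nabla g(x)$ for all $x$ and $n$.

**Assumption 2 (Loss function).**

1. $g$ is non-negative and continuously differentiable.
2. $J\neq\emptyset$.
3. $\nabla g$ is Lipschitz with constant $c>0$.
4. For some $M>0$ and all $x$ and $n$, $\ \mathbb E\|\nabla g(x,\xi_n)-\nabla g(x)\|^2\le M(1+g(x))$.

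**Assumption 3.** $\alpha\in[0,1)$, and the positive numbers $\epsilon_n$ decrease, with $\sum_n\epsilon_n=\infty$ and $\sum_n\epsilon_n^2<\infty$.

JXH write Assumption 1 as $\mathbb E\,g(x,\xi_n)=g(x)$ and use it in the form above. Their form implies ours. Difference quotients of $g(\cdot,\xi_n)$ are averages of directional derivatives, so condition 4 bounds them locally in $L^2$, and their limit commutes with the expectation. Our proof of Theorem 1 uses neither $J\ne\emptyset$ nor the monotonicity of $\epsilon_n$.

Fix $\theta_1,v_0\in\mathbb R^N$, put $\theta_0=\theta_1+v_0$, and write

$$
g_n=g(\theta_n),\qquad a_n=\|\nabla g(\theta_n)\|,\qquad \beta=1-\alpha,\qquad \mathbb E_n=\mathbb E(\,\cdot\mid\xi_1,\dots,\xi_{n-1}).
$$

The first lemma gives stability.

**Lemma 1.** *Under Assumptions 1–3, let*

$$
V_n=1+g_n-\alpha g_{n-1}+\frac{2c}{\beta}\|v_{n-1}\|^2,\qquad C=\frac{5c(M+2c)}{\beta^3}.
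$$

*Then for every $n\ge1$ we have $V_n\ge\frac\beta2(1+g_n)$ and*

$$
\mathbb E_nV_{n+1}\le(1+C\epsilon_n^2)V_n-\epsilon_na_n^2-c\|v_{n-1}\|^2. \tag{3}
$$

The second lemma is deterministic and replaces the excursion argument.

**Lemma 2.** *Let $\nabla g$ be $c$-Lipschitz. Let (1) hold with arbitrary vectors $G_n$ and positive steps satisfying $\sum_n\epsilon_n=\infty$. Suppose that $\sup_na_n<\infty$ and*

$$
\sum_n\|v_n\|^2<\infty,\qquad\sum_n\epsilon_na_n^2<\infty,\qquad\sum_n\epsilon_na_n^2\|G_n\|<\infty. \tag{4}
$$

*Then $a_n^3\le3c\sum_{k\ge n}a_k^2\|v_k\|\to0$.*

**Theorem 1.** *Let Assumptions 1–3 hold, and let $J^*$ be the limit set of the iterates (1). For any $\theta_1,v_0\in\mathbb R^N$, the following hold with probability one.*

1. *$g(\theta_n)$ has a finite limit, $v_n\to0$, and $\nabla g(\theta_n)\to0$.*
2. *$J^*$ is a non-empty, compact, connected subset of $J\cup\{\infty\}$, and $\rho(\theta_n,J^*)\to0$.*
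3. *If $\{\theta_n\}$ is bounded, then $J^*\subseteq J$ and $d(\theta_n,J^*)\to0$. That is, (2) holds.*

### 3.2 Escape to infinity

The point $\infty$ cannot be removed from Theorem 1.

**Example 1.** Take $g(x)=1/(1+x^2)$ on $\mathbb R$, exact gradients, $\epsilon_n=1/n$, $\theta_1=1$, $v_0=0$, and any $\alpha\in[0,1)$. Assumptions 1–3 hold and $J=\{0\}$. Since $g'<0$ on $[1,\infty)$, induction gives $v_n\le0$ and $\theta_n\ge1$ for all $n$. Hence (2) fails.

The original proof misses this case because Step 2 of its Lemma 9 uses two properties that are not assumed:

- **(H1)** $\nabla g(x_n)\to0$ implies $d(x_n,J)\to0$.
- **(H2)** $J$ is bounded.

Theorem 1 yields (2) under a weaker condition.

**Corollary 1.** *Let Assumptions 1–3 hold.*

1. *Suppose that every sequence $\{x_n\}$ with $g(x_n)$ bounded and $\nabla g(x_n)\to0$ is bounded. Then (2) holds a.s. This applies when (H1) and (H2) hold, and also when $g(x)\to\infty$ as $\|x\|\to\infty$.*
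2. *Suppose only that $J$ is bounded. Then, up to a null set, (2) fails exactly on the event $\|\theta_n\|\to\infty$.*

## 4 Conclusion and Future Work

The convergence of mSGD follows from one drift inequality and one telescoping sum. After the drift inequality is established, the stochastic gradients enter only through their norms. The same argument may therefore help with biased or dependent gradient estimates, for which the noise series need not converge.

## A Appendix Outline

Section B lists two elementary lemmas, outlines the argument, and proves the results of Section 3. Section C explains why the other two theorems of JXH are not reproved. Nothing in Section B depends on it.

## B Convergence of mSGD

We use one martingale theorem: a non-negative supermartingale converges a.s. to a finite limit (Williams, 1991, Chapter 11).

**Lemma 3** (Nesterov, 2004, Lemma 1.2.3)**.** *If $\nabla g$ is $c$-Lipschitz, then for all $x,u\in\mathbb R^N$,*

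$$
|g(x+u)-g(x)-\nabla g(x)^{\sf T}u|\le\tfrac c2\|u\|^2 .
$$

Since $g\ge0$, the choice $u=-\nabla g(x)/c$ gives $\|\nabla g(x)\|^2\le2c\,g(x)$. With $K=M+2c$, Assumptions 1 and 2 therefore give

$$
a_n^2\le2c\,g_n,\qquad \mathbb E_nG_n=\nabla g(\theta_n),\qquad \mathbb E_n\|G_n\|^2\le K(1+g_n). \tag{5}
$$

**Lemma 4.** *Let $\{x_n\}$ be a sequence in a compact metric space with $\rho(x_n,x_{n+1})\to0$. Its set $L$ of subsequential limits is non-empty, compact and connected, and $\rho(x_n,L)\to0$.*

### B.1 Proof Outline of Theorem 1

Step 1: Taking expectations in Lemma 1 shows that three non-negative series are finite a.s.

Step 2: A rescaling of $V_n$ is a supermartingale, so the loss converges.

Step 3: Lemma 2 now applies along almost every trajectory and gives $\nabla g(\theta_n)\to0$.

Step 4: Lemma 4 shows that the limit set is connected.

### B.2 Proof of Lemma 1

Apply Lemma 3 at $\theta_n$ to the two neighbours $\theta_{n+1}=\theta_n-v_n$ and $\theta_{n-1}=\theta_n+v_{n-1}$:

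$$
g_{n+1}\le g_n-\nabla g(\theta_n)^{\sf T}v_n+\tfrac c2\|v_n\|^2, \tag{6}
$$

$$
g_{n-1}\le g_n+\nabla g(\theta_n)^{\sf T}v_{n-1}+\tfrac c2\|v_{n-1}\|^2. \tag{7}
$$

By (5), $a_n\|v_{n-1}\|\le\sqrt{2cg_n}\,\|v_{n-1}\|\le\frac\beta2g_n+\frac c\beta\|v_{n-1}\|^2$. So (7) gives

$$
\alpha g_{n-1}\le\Big(\alpha+\frac\beta2\Big)g_n+\frac{2c}\beta\|v_{n-1}\|^2,
$$

and hence $V_n\ge1+\frac\beta2g_n\ge\frac\beta2(1+g_n)$.

Next, add $\alpha$ times (7) to (6). Since $v_n-\alpha v_{n-1}=\epsilon_nG_n$, we obtain

$$
V_{n+1}-V_n\le-\epsilon_n\nabla g(\theta_n)^{\sf T}G_n+\Big(\frac{2c}\beta+\frac c2\Big)\|v_n\|^2-\Big(\frac{2c}\beta-\frac{\alpha c}2\Big)\|v_{n-1}\|^2 .
$$

The vector $v_n=\alpha v_{n-1}+\beta(\epsilon_nG_n/\beta)$ is a convex combination, so $\|v_n\|^2\le\alpha\|v_{n-1}\|^2+\epsilon_n^2\|G_n\|^2/\beta$. After substitution, the coefficient of $\|v_{n-1}\|^2$ is $\alpha c-2c\le-c$. Thus

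$$
V_{n+1}-V_n\le-\epsilon_n\nabla g(\theta_n)^{\sf T}G_n-c\|v_{n-1}\|^2+\frac{5c}{2\beta^2}\epsilon_n^2\|G_n\|^2 .
$$

Apply $\mathbb E_n$, and use (5) and $1+g_n\le2V_n/\beta$. This gives (3). ∎

### B.3 Proof of Lemma 2

Put $A=\sup_{n\ge0}a_n$ and $b_n=a_n^2\|v_n\|$. The Lipschitz condition gives $|a_n-a_{n-1}|\le c\|v_{n-1}\|$, so $a_n^2\le a_{n-1}^2+2cA\|v_{n-1}\|$. Combined with $\|v_n\|\le\alpha\|v_{n-1}\|+\epsilon_n\|G_n\|$, this yields

$$
b_n\le\alpha b_{n-1}+2cA\|v_{n-1}\|^2+\epsilon_na_n^2\|G_n\| .
$$

The last two terms are summable by (4). Summing over $1\le n\le m$ therefore bounds $(1-\alpha)\sum_{n=1}^mb_n$ uniformly in $m$. Hence $\sum_nb_n<\infty$.

By convexity of $t\mapsto t^3$ on $[0,\infty)$,

$$
a_k^3-a_{k+1}^3\le3a_k^2(a_k-a_{k+1})\le3c\,b_k .
$$

Telescoping gives $a_n^3\le a_m^3+3c\sum_{k\ge n}b_k$ for all $m>n$. Since $\sum\epsilon_m=\infty$ and $\sum\epsilon_ma_m^2<\infty$, we have $\liminf_ma_m=0$. Therefore $a_n^3\le3c\sum_{k\ge n}b_k\to0$. ∎

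### B.4 Proof of Lemma 4

By compactness, $L$ is non-empty and compact, and $\rho(x_n,L)\to0$. Suppose that $L$ splits into two non-empty compact sets at distance $3\delta>0$. For large $n$, each $x_n$ is within $\delta$ of one of them, and $\rho(x_n,x_{n+1})<\delta$. The sequence then stays within $\delta$ of the same set forever. The other set contains no subsequential limit, a contradiction. ∎

### B.5 Proof of Theorem 1

**Step 1.** Let $P_n=\prod_{k<n}(1+C\epsilon_k^2)$, which increases to a finite limit $P$. By (3), $\mathbb EV_n\le PV_1$. Taking expectations in (3) and summing gives

$$
\mathbb E\sum_{n\ge1}\big(\epsilon_na_n^2+c\|v_{n-1}\|^2\big)\le V_1+CPV_1\sum_{n\ge1}\epsilon_n^2<\infty. \tag{8}
$$

By (5), $\mathbb E_n\|G_n\|\le\sqrt{K(1+g_n)}$, so also

$$
\mathbb E\sum_{n\ge1}\frac{\epsilon_na_n^2\|G_n\|}{\sqrt{1+g_n}}\le\sqrt K\;\mathbb E\sum_{n\ge1}\epsilon_na_n^2<\infty. \tag{9}
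$$

The series in (8) and (9) are therefore finite a.s. In particular, $v_n\to0$ a.s.

**Step 2.** By Lemma 1, $V_n/P_n$ is a non-negative supermartingale, so $V_n$ converges a.s. Fix a trajectory on which $V_n$ converges and the series of Step 1 are finite. Then $g_n\le2V_n/\beta$ is bounded, and so is $a_n$ by (5). Lemma 3 gives

$$
|g_n-g_{n-1}|\le a_n\|v_{n-1}\|+\tfrac c2\|v_{n-1}\|^2\to0 .
$$

Hence $V_n=1+\beta g_n+o(1)$, and $g_n$ converges.

**Step 3.** Because $g_n$ is bounded, the series in (9) stays finite when its denominators are removed. So (4) holds, and Lemma 2 gives $a_n\to0$. This proves part 1.

**Step 4.** We have $\rho(\theta_n,\theta_{n+1})\le2\|v_n\|\to0$, so Lemma 4 applies in $\mathbb R^N\cup\{\infty\}$. Every finite point of $J^*$ lies in $J$, by part 1 and the continuity of $\nabla g$. This proves part 2.

If $\{\theta_n\}$ is bounded, then $\infty\notin J^*$, and every subsequence has a further subsequence converging in norm to a point of $J^*$. Hence $d(\theta_n,J^*)\to0$, which proves part 3. ∎

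On a bounded trajectory, $g_n$ and $a_n$ are bounded by continuity. Part 3 can therefore be proved without Step 2, and so without any martingale convergence theorem.

### B.6 Proof of Corollary 1

Under the hypothesis of the first statement, part 1 of Theorem 1 makes $\{\theta_n\}$ bounded a.s., and part 3 gives (2). Each of the two listed cases implies that hypothesis directly.

If $J$ is bounded, then $\infty$ is isolated in $J\cup\{\infty\}$. The connected set $J^*$ is therefore either $\{\infty\}$ or a subset of $J$. In the first case $\|\theta_n\|\to\infty$, so $d(\theta_n,J)\to\infty$ and (2) fails. In the second case $\{\theta_n\}$ is bounded, and (2) holds. ∎

## C The rate and AdaGrad theorems of JXH

JXH also state a rate for mSGD (their Theorem 2) and a convergence theorem for AdaGrad (their Theorem 3). We do not reprove them, since neither holds as printed. Both counterexamples use $g(x)=x^2/2$, $g(x,\xi)=x^2/2+\xi x$ and $\theta_1=0$. The samples are independent with mean $0$ and variance $1$, so the loss and moment assumptions of both theorems hold.

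**Rate of mSGD.** Let $\xi_n$ be uniform on $\{-1,1\}$ and $\epsilon_n=1/n$. The stated rate becomes $\mathbb E\theta_n^2=O(n^{-q})$ with $q=2e^{-\pi^2/6}(1-\alpha)^{-2}$, and $q>2$ for $\alpha=0.9$. But $\theta_{n+1}$ has conditional variance $n^{-2}$, so $\mathbb E\theta_{n+1}^2\ge n^{-2}$.

**Convergence of AdaGrad.** The iteration is $\theta_{n+1}=\theta_n-\alpha_0G_n/\sqrt{S_n}$, with $\alpha_0>0$ and $S_n=\sum_{k\le n}G_k^2$. The stated conclusion is $\theta_n\to0$ a.s. Let $\xi_n$ equal each of $\pm\sqrt n$ with probability $1/(2n)$, and $0$ otherwise. Put $T_n=\sum_{k\le n}\xi_k^2$.

Markov's inequality gives $\mathbb P(T_m\le2m)\ge\frac12$. Independently of this event, some $\xi_n$ with $m<n\le2m$ is non-zero with probability $1-\prod_{k=m+1}^{2m}(1-1/k)=\frac12$. When both events occur, the first such $n$ satisfies $|\xi_n|=\sqrt n$ and $T_n\le3n$. By the reverse Fatou lemma, there are infinitely many such $n$ with probability at least $\frac14$.

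Suppose that $\theta_n\to0$ on one of these trajectories. Along those indices, $|G_n|=\sqrt n+o(1)$ and $S_n\le2T_n+2\sum_{k\le n}\theta_k^2\le6n+o(n)$. Then $|\theta_{n+1}-\theta_n|\ge\alpha_0/\sqrt6-o(1)$, a contradiction.
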